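\documentclass[11pt]{article}

\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\efin}{\mathcal{E}_{\mathrm{fin}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tW}{\widetilde{W}}
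\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf The Exact Value of Depth in Pairwise Message Passing:\\
Sharp Rates Below, At and Above the Kesten--Stigum Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Where does the error of a message-passing classifier go as layers are added,
and how fast? We answer this for the pairwise classifier on the local limit of
the sparse contextual stochastic block model, with edge signal $\gamma$, mean
degree $\Delta$ and Kesten--Stigum ratio $\kappa=\gamma^2\Delta$. Baranwal
(2026) proved that the depth-$\ell$ error $\err(\ell)$ converges at rate
$O(\kappa^{\ell/3})$ if $\kappa<1$, and that
$\limsup\err(\ell)\le16/(\kappa-1)$ if $\kappa>1$. Under mild conditions on the
features, we show that $\err(\infty)=\lim\err(\ell)$ exists for every $\kappa$,
identify it, and prove that $\err(\infty)-\err(\ell)$ equals $A+o(1)$ times
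\[
\ell\kappa^{\ell}\quad(\kappa<1),\qquad
\ell^{-1/2}\quad(\kappa=1),\qquad
\ell\kappa^{-\ell}\quad(\kappa>1),
\]
with a formula for $A$ in each case. The first rate is faster than the
conjectured $\kappa^{\ell/2}$, and its constant is nonzero outside a discrete
set of degrees. For $\kappa\ge1$ the constant is always positive and does not
depend on the features. The error thus approaches its limit from below, and a
finite depth is optimal. We also replace the floor $16/(\kappa-1)$ by
$e^{-(\kappa-1)/2}$, through an explicit bound valid at every depth; the
constant $1/2$ in the exponent is optimal. The proofs combine Fourier
inversion, a spine decomposition and a reflection principle for the two-type
Poisson branching process.
\end{abstract}

\section{Introduction}\label{sec:intro}

A graph neural network with $\ell$ layers classifies a vertex from its
neighbourhood of radius $\ell$. On a sparse graph, each further layer brings in
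more vertices, whose labels are less correlated with the label of interest and
remain correlated with each other. To choose a depth one needs to know the net
result of these effects:
\begin{quote}
\emph{How far is the error at depth $\ell$ from the error at infinite depth,
and on which side of it does it lie?}
\end{quote}

We study this question on the sparse contextual stochastic block model (CSBM)
\citep{deshpande}. Its local limit is a Poisson Galton--Watson tree of mean
degree $\Delta$, whose labels have correlation $\gamma$ across each edge and
whose vertices carry noisy features $X_v$. The classifier is the pairwise rule
of Baranwal, Fountoulakis and Jagannath \citep{bfj}, which returns the sign of
\begin{equation}\label{eq:stat}
T_\ell=\sum_{|v|\le\ell}2\artanh\!\big(\gamma^{|v|}\,t(X_v)\big),
\qquad t=\frac{\rho_+-\rho_-}{\rho_++\rho_-}.
\end{equation}
Here $|v|$ is the distance to the root and $\rho_\pm$ are the feature densities
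of the two classes.

Let $\err(\ell)$ be the error of this rule and $\kappa=\gamma^2\Delta$. The main
result of Baranwal \citep{source} is a dichotomy. For $\kappa<1$, and a
log-likelihood ratio with bounded density,
$|\err(\infty)-\err(\ell)|\le C\kappa^{\ell/3}$. For $\kappa>1$, the error is at
most $16/(\kappa-1)$ plus terms that vanish as $\ell\to\infty$. That paper
conjectures the rate $\kappa^{\ell/2}$ below the threshold and a polynomial
rate at it. It leaves open a lower bound on $|\err(\infty)-\err(\ell)|$ and,
above the threshold, the existence of the limit, its size and the rate of
approach. We know of no later improvement of these bounds. This paper replaces
them by exact asymptotics.

\subsection{Contributions}

\paragraph{Below the threshold, the rate is $\ell\kappa^\ell$
(Theorems~\ref{thm:below} and~\ref{thm:sharp}).}
For $\kappa<1$ we prove
$\err(\infty)-\err(\ell)=(A+o(1))\,\ell\kappa^\ell$. The exponent is three times
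the known one and twice the conjectured one. The features need no regularity if
$\gamma\Delta\ge1$; otherwise any density for the log-likelihood ratio
suffices. For every $\gamma$ and every such feature law of finite divergence,
$A$ is positive near the threshold and vanishes at most on a discrete set of
degrees.

\paragraph{At the threshold, the rate is $\ell^{-1/2}$
(Theorem~\ref{thm:critical}).}
For $\kappa=1$ the decision on an infinite tree becomes a fair coin toss, and
$\err(\infty)-\err(\ell)\sim\sqrt{3/(2\pi\ell)}\;\E\tW^{1/2}$, where $\tW$ is the
limit of the normalized generation sizes.

\paragraph{Above the threshold, every deep layer hurts
(Theorem~\ref{thm:above}).}
For every $\kappa>1$ the limit exists and
$\err(\infty)-\err(\ell)\sim A\,\ell\kappa^{-\ell}$ with $A=A(\gamma,\Delta)>0$.
So the error is eventually strictly increasing in $\ell$. In \citep{source} such
an increase was observed in simulations, and certified up to depth $3$ in one
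instance with $\kappa<1$.

\paragraph{An exponentially small floor (Theorem~\ref{thm:floor}).}
We give an explicit bound on $\err(\ell)$ that tends to $e^{-(\kappa-1)/2}$ for
$\kappa>1$. The constant $1/2$ cannot be increased.

\paragraph{Two-sided depth prescriptions (Corollary~\ref{cor:depth}).}
For $\kappa\ne1$ and $A\neq0$, the depth needed to stay within $\epsilon$ of the
limit is determined up to an additive constant. At $\kappa=1$ it is of order
$\epsilon^{-2}$.

\subsection{Related work}

\paragraph{The pairwise rule.}
The classifier is due to \citep{bfj}. The depth question, the two standing
assumptions and the elementary moment estimates in
Lemmas~\ref{lem:messages} and~\ref{lem:branching}(iii) come from
\citep{source}. Below the threshold, that paper bounds the change in error by
the probability that the decision changes. This probability is of order at
least $\kappa^{\ell/2}$ \citep[Thm.~3.2]{source}, so our rate requires
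accounting for the cancellation between good and bad changes.

\paragraph{Linear statistics of branching processes.}
The three regimes for the signed population go back to Kesten and Stigum
\citep{ks}. Second-moment analyses of linear estimators are standard in tree
reconstruction \citep{ekps,mns}; see \citep{ghandali} for a recent account.
Limit theorems for multitype processes counted with a random characteristic are
proved in \citep{ksh,kkm}. These works concern moments, limit laws and
fluctuations. For $\kappa\ne1$, the quantity we compute is exponentially smaller
than the fluctuation of the normalized statistic about its limit.

\paragraph{Belief propagation with side information.}
The Bayes rule on the tree is belief propagation (BP), whose error cannot
increase with depth. Its fixed point with side information was studied in
\citep{mx,acgp} and shown to be unique in \citep{yp}. The factor
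$e^{-(\kappa-1)/2}$ already appears in the analysis of BP by Abbe, Cornacchia,
Gu and Polyanskiy \citep[Thm.~2]{acgp}, who work with Bhattacharyya
coefficients of channels. The statistic \eqref{eq:stat} is not a log-likelihood
ratio, and Theorem~\ref{thm:floor} reaches the same exponent for it by a direct
recursion on Laplace transforms.

\paragraph{Tools.}
We use the size-biased tree and its spine \citep{lpp}, and a form of Prawitz's
inversion inequality \citep{prawitz}. Deriving Fourier decay by iterating the
offspring generating function towards the extinction probability is classical
for Galton--Watson limits \citep{dubuc,an}. Our positivity argument is a
reflection principle in the spirit of Karlin and McGregor \citep{km}.

\section{Model and preliminaries}\label{sec:model}

\subsection{The sparse CSBM and its local limit}

Fix $a>b>0$. The CSBM gives $n$ vertices independent uniform labels
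$y_v\in\{\pm1\}$, joins two vertices with probability $a/n$ or $b/n$ according
as their labels agree or not, and draws independent features
$X_v\sim\Prob_{y_v}$. Put
\[
\Delta=\frac{a+b}2,\qquad\gamma=\frac{a-b}{a+b},\qquad
\lambda=\gamma\Delta,\qquad\kappa=\gamma^2\Delta,
\]
and assume $\Delta>1$. As in \citep{source}, we work on the local limit, which
describes any fixed depth as $n\to\infty$. It is a tree with root $o$ in which
each vertex has a Poisson$(\Delta)$ number of children, and each child copies
its parent's label with probability $(1+\gamma)/2$.

Write $\sigma_v=y_vy_o$. Let $\alpha_k$ and $\beta_k$ count the vertices of
generation $k$ with $\sigma_v=+1$ and $\sigma_v=-1$, and set
\[
S_k=\alpha_k+\beta_k,\qquad D_k=\alpha_k-\beta_k,\qquad
\tW_k=\Delta^{-k}S_k,\qquad W_k=\lambda^{-k}D_k.
\]
Both $\tW_k$ and $W_k$ are martingales of mean one, and their $k$-th increments
have variances $\Delta^{-k}$ and $\kappa^{-k}$ \citep[Lemma~4.3]{source}. Hence
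$\tW_k\to\tW$ almost surely and in $L^2$, and likewise $W_k\to W$ if $\kappa>1$.
Let $\cS$ be the event that the tree is infinite. The extinction probability
$q=\Prob(\cS^c)$ is the fixed point in $(0,1)$ of $f(r)=e^{\Delta(r-1)}$. We put
$\nu=f'(q)=q\Delta$.

\subsection{The pairwise classifier}

Let $\psi=\rho_+/\rho_-$ and $M_k(x)=2\artanh(\gamma^kt(x))$, so that
$M_0=\log\psi$ and $T_\ell=\sum_{|v|\le\ell}M_{|v|}(X_v)$. The classifier is
$h_\ell=\sgn T_\ell$, and $\err(\ell)=\Prob(y_oT_\ell\le0)$; a tie counts as an
error. On a finite tree $T_\ell$ is eventually equal to the full sum
$T_\infty$, and we write
\[
\efin=\Prob(y_oT_\infty\le0,\ \cS^c).
\]
If $\kappa<1$, then $T_\infty=\lim T_\ell$ exists almost surely, by
Lemma~\ref{lem:branching}(iii).

\subsection{Assumptions}

The first two assumptions hold throughout.

\begin{assumption}[symmetry]\label{ass:sym}
The laws $\Prob_\pm$ are mutually absolutely continuous, and their densities
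satisfy $\rho_-=\rho_+\circ\tau$ for an involution $\tau$ preserving the base
measure.
\end{assumption}

\begin{assumption}[informative features]\label{ass:info}
$\vartheta:=\E_+[t(X)^2]>0$.
\end{assumption}

\begin{assumption}[smoothing; only for $\kappa<1$]\label{ass:smooth}
Either $\gamma\Delta\ge1$, or $\log\psi(X)$ has a Lebesgue density under
$\Prob_+$.
\end{assumption}

\begin{assumption}[finite divergence; only where stated]\label{ass:kl}
$\E_+|\log\psi(X)|<\infty$.
\end{assumption}

Assumption~\ref{ass:smooth} is weaker than the bounded density required in
\citep{source}. Assumption~\ref{ass:kl} says that the Kullback--Leibler
divergence between the classes is finite. It controls the root's message, the
only unbounded term of $T_\ell$.

\begin{example}
The Gaussian mixture $\Prob_\pm=\mathcal N(\pm\boldsymbol\mu,\sigma^2I)$ with
$\boldsymbol\mu\neq0$ satisfies all four assumptions. So does every symmetric
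informative feature with full support on a finite alphabet, when
$\gamma\Delta\ge1$. Note that $\kappa\ge1$ implies $\gamma\Delta>1$.
\end{example}

Since $t\circ\tau=-t$, flipping all labels and applying $\tau$ to all features
preserves the model and negates $T_\ell$. \emph{From now on we condition on
$y_o=+1$}, so that $\err(\ell)=\Prob(T_\ell\le0)$.

\section{Main results}\label{sec:results}

\subsection{Below the threshold: saturation at rate
\texorpdfstring{$\ell\kappa^\ell$}{l kappa l}}

\begin{theorem}[$\kappa<1$]\label{thm:below}
Let $\kappa<1$ and let Assumption~\ref{ass:smooth} hold. The probability measure
$\E[\tW;\,T_\infty\in\cdot\,]$ has a continuously differentiable density $g$.
With $\err(\infty)=\Prob(T_\infty\le0)$, as $\ell\to\infty$,
\[
\err(\infty)-\err(\ell)=
\Big(\frac{4\vartheta^2\,g'(0)}{(1-\kappa)^2}+o(1)\Big)\,\ell\,\kappa^{\ell+1}.
\]
\end{theorem}

The formula can be read as follows. The discarded tail $T_\infty-T_\ell$ has
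mean and variance of order $\kappa^\ell$. It also has covariance of order
$\kappa^\ell$ with each of the $\ell$ retained generations. Restoring the tail
therefore acts mainly as added variance, of order $\ell\kappa^\ell\,\tW$ given
the tree. Added variance moves mass across $0$ in proportion to the slope of
the density there. The next theorem shows that this slope is generically
nonzero.

\begin{theorem}[the rate is attained]\label{thm:sharp}
Fix $\gamma\in(0,1)$ and a feature law satisfying Assumption~\ref{ass:kl}. Let
$J$ be the set of $\Delta\in(1,\gamma^{-2})$ for which
Assumption~\ref{ass:smooth} holds, so that $J=(1,\gamma^{-2})$ or
$J=[\gamma^{-1},\gamma^{-2})$. Then $g'(0)$ is a real-analytic function of
$\Delta\in J$, and it is positive for all $\Delta$ close enough to
$\gamma^{-2}$. In particular it has finitely many zeros in
$J\cap[1+\epsilon,\infty)$ for every $\epsilon>0$.
\end{theorem}

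\begin{remark}[decision flips]
The exponent $\ell/2$ conjectured in \citep{source} is correct for changes of
decision. Suppose $\log\psi(X)$ has a density bounded by $B$, and let
$\ell'>\ell$. The event $h_\ell\ne h_{\ell'}$ confines $\log\psi(X_o)$ to an
interval of length $|T_{\ell'}-T_\ell|$ that is independent of $X_o$. So
$\Prob(h_\ell\ne h_{\ell'})\le B\,\E|T_{\ell'}-T_\ell|\le C\kappa^{\ell/2}$ by
Lemma~\ref{lem:branching}(iii). This matches the lower bound of
\citep[Thm.~3.2]{source}.
\end{remark}

\subsection{At the threshold: polynomial saturation}

\begin{theorem}[$\kappa=1$]\label{thm:critical}
Let $\kappa=1$ and let Assumption~\ref{ass:kl} hold. Then $\err(\ell)$ converges
to $\err(\infty)=\frac{1-q}2+\efin$, and
\[
\err(\infty)-\err(\ell)\sim\sqrt{\frac3{2\pi\ell}}\;\E\big[\tW^{1/2}\big].
\]
\end{theorem}

For $\Delta=3$ we have $(1-q)/2\approx0.47$. The upward drift in the critical
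simulations of \citep{source}, which has reached about $0.25$ at depth $8$,
therefore continues far past the feature-only error $0.274$ of that example.

\subsection{Above the threshold: convergence from below}

\begin{theorem}[$\kappa>1$]\label{thm:above}
Let $\kappa>1$ and let Assumption~\ref{ass:kl} hold. The probability measure
$\E[\tW;\,W\in\cdot\,]$ has a continuously differentiable density $g$, and
$g'(0)>0$. The error converges to $\err(\infty)=\Prob(W<0)+\efin$, and
\[
\err(\infty)-\err(\ell)\sim g'(0)\,\ell\,\kappa^{-\ell-1}.
\]
\end{theorem}

On infinite trees, the deep pairwise rule thus becomes the majority vote of the
true labels in a distant generation. The features affect the limit only through
finite trees, and they do not affect the leading correction.

\subsection{An exponential floor and depth prescriptions}

\begin{theorem}[explicit bound]\label{thm:floor}
Let $\vartheta_*=\vartheta\gamma/\artanh\gamma$. For every $\kappa>0$ and
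$\ell\ge1$,
\[
\err(\ell)\le e^{-\Lambda_\ell/2},\qquad\text{where}\qquad
\frac1{\Lambda_\ell}=\sum_{j=1}^{\ell-1}\kappa^{-j}+\frac{\kappa^{-\ell}}{\vartheta_*}.
\]
In particular $\limsup_\ell\err(\ell)\le e^{-(\kappa-1)/2}$ for $\kappa>1$.
Under Assumption~\ref{ass:kl}, $\err(\infty)\to\Phi(-\sqrt{\kappa-1})$ as
$\Delta\to\infty$ with $\kappa>1$ fixed, where $\Phi$ is the standard normal
distribution function.
\end{theorem}

The last statement rules out any bound $Ce^{-c\kappa}$ with absolute constants
and $c>1/2$. The floor $e^{-(\kappa-1)/2}$ is below $1/2$ once $\kappa>2.39$,
whereas $16/(\kappa-1)$ is below $1/2$ only for $\kappa>33$.

\begin{corollary}[necessary and sufficient depth]\label{cor:depth}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:kl} hold. Let $\ell(\epsilon)$ be
the least depth from which $|\err(\ell)-\err(\infty)|$ stays at most $\epsilon$.
\begin{enumerate}[leftmargin=2em,itemsep=0.15em]
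\item If $\kappa>1$, or if $\kappa<1$ and $g'(0)\ne0$, then as $\epsilon\to0$,
\[
\ell(\epsilon)=\frac{\log(1/\epsilon)+\log\log(1/\epsilon)}{|\log\kappa|}+O(1).
\]
\item If $\kappa=1$, then
$\ell(\epsilon)\sim\frac3{2\pi}\big(\E\tW^{1/2}\big)^2\epsilon^{-2}$.
\item If $\kappa\ge1$, or if $\kappa<1$ and $g'(0)>0$, then $\err$ attains its
minimum at a finite depth, and this minimum is less than $\err(\infty)$. If
moreover $\kappa\ne1$, then $\err(\ell+1)>\err(\ell)$ for all large $\ell$.
\end{enumerate}
\end{corollary}

\section{Proofs}\label{sec:proofs}

Constants $C,c,\delta>0$ may depend on $(\gamma,\Delta,\Prob_\pm)$. Unless we say
otherwise, they do not depend on depths, on the frequency $u>0$, or on the
interpolation parameter $s\in[0,1]$.

\subsection{Preliminary lemmas}

Put $Z_v=\sigma_vM_{|v|}(X_v)$. By Assumption~\ref{ass:sym}, given the labelled
tree the $Z_v$ are independent, and for $|v|=k$ the law of $Z_v$ is that of
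$Z_k:=M_k(X)$ with $X\sim\Prob_+$. Write $t=t(X)$, and for $k\ge1$ let
$m_k=\E Z_k$ and $c_k=2\artanh(\gamma^k)$. Generation $k$ contributes
$\Gamma_k=\sum_{|v|=k}\sigma_vZ_v$. For $k\ge1$ we split it as
\[
\Gamma_k=m_k\lambda^kW_k+\Xi_k,\qquad \Xi_k=\sum_{|v|=k}\sigma_v(Z_v-m_k).
\]

\begin{lemma}[messages]\label{lem:messages}
For bounded odd $\varphi$ we have $\E\varphi(t)=\E[t\varphi(t)]$. For $k\ge1$,
\[
|Z_k|\le c_k|t|,\qquad c_k\le c_1\gamma^{k-1},\qquad
2\vartheta\gamma^k\le m_k\le2\vartheta\gamma^k(1+C\gamma^{2k}).
\]
\end{lemma}

\begin{proof}
By symmetry,
$\E\varphi(t)=\frac12\int\varphi(t)(\rho_+-\rho_-)
=\frac12\int t\varphi(t)(\rho_++\rho_-)=\E[t\varphi(t)]$. The first two bounds
follow from the convexity of $\artanh$ on $[0,1)$. The last follows from
$m_k=\E[tZ_k]$ and $z\le\artanh z\le z/(1-z^2)$ on $[0,1)$.
\end{proof}

\begin{lemma}[branching estimates]\label{lem:branching}
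\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em,itemsep=0.1em]
\item $\E[S_k;\cS^c]=q\nu^k$. Hence
$|\Prob(T_\ell\le0,\cS^c)-\efin|\le\Prob(S_{\ell+1}>0,\cS^c)\le\nu^{\ell+1}$.
\item $\nu\Delta=q\Delta^2<1$.
\item For $k,n\ge0$ with $k+n\ge1$,
$\ \E\big(\sum_{|v|=n}M_{k+n}(X_v)\big)^2\le
C\gamma^{2k}\kappa^n\sum_{j=0}^n\kappa^j$, with $C=C(\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E[S_kq^{S_k}]=q\,(f^{\circ k})'(q)=q\nu^k$.

(ii) The equation $q=f(q)$ reads $\Delta-\nu=\log(\Delta/\nu)=:2x>0$. Since also
$\Delta-\nu=2\sqrt{\nu\Delta}\,\sinh x$, we get $\sqrt{\nu\Delta}=x/\sinh x<1$.

(iii) The left side is $m_{k+n}^2\E D_n^2+\Delta^n\Var Z_{k+n}$, and
$\E D_n^2=\lambda^{2n}\sum_{j=0}^n\kappa^{-j}=\Delta^n\sum_{j=0}^n\kappa^j$.
\end{proof}

The next lemma is a version of Prawitz's inequality \citep{prawitz}. It allows
atoms.

\begin{lemma}[inversion]\label{lem:inversion}
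Let $V$ be a random variable, $\mathcal A$ an event and
$\phi(u)=\E[e^{\ii uV};\mathcal A]$. For an absolute constant $C$ and all $L>0$,
\[
\Big|\Prob(V\le0,\mathcal A)-\frac{\Prob(\mathcal A)}2
+\frac1\pi\int_0^L\frac{\im\phi(u)}u\dd u\Big|\le\frac CL\int_0^L|\phi(u)|\dd u.
\]
\end{lemma}

\begin{proof}
By scaling take $L=1$. Let $\varsigma:\R\to[0,1]$ be smooth and even, equal to
$1$ on $[-\frac12,\frac12]$ and to $0$ outside $[-1,1]$. Put
$H(x)=\frac12-\frac1\pi\int_0^1\varsigma(u)\frac{\sin ux}u\dd u$. Then $-H'$ is
an even Schwartz function of integral one, so
\[
|H(x)-\mathbf 1_{x\le0}|\le\frac C{1+x^2}\le C\big(j(x)+j(x+\pi)\big),\qquad
j(x)=\frac{4\sin^2(x/2)}{x^2}=\int_{-1}^1(1-|u|)e^{\ii ux}\dd u.
\]
Evaluate at $x=V$ and integrate over $\mathcal A$. The right side contributes at
most $C\int_0^1|\phi|$, and so does replacing $\varsigma$ by $1$.
\end{proof}

\paragraph{Weighted statistics.}
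All statistics below have the form $V=V^{(0)}$, where
\[
V^{(k)}=\sum_v\omega_{k+|v|}\,M_{k+|v|}(X_v)+\omega_\infty\lambda^{-k}W.
\]
The weights $\omega_k$ are deterministic and bounded. Only finitely many are
nonzero if $\kappa\ge1$, and the last term is present only if $\kappa>1$. The
subtree of a vertex $v$ at depth $k$ contributes to $V$ a copy of $V^{(k)}$
multiplied by $\sigma_v$. Define
\[
\phi_k=R_k+\ii I_k=\E e^{\ii uV^{(k)}},\qquad
\phi_k^\circ=\E[e^{\ii uV^{(k)}};\cS^c],\qquad
\chi_k=\E e^{\ii u\omega_kZ_k},
\]
with $R_k,I_k$ real. Conditioning on the first generation gives
\begin{equation}\label{eq:rec}
\phi_k=\chi_kF_k,\qquad\phi_k^\circ=\chi_kF_k^\circ,
\end{equation}
where $F_k=F(\phi_{k+1})$, $F_k^\circ=F(\phi_{k+1}^\circ)$ and
$F(z)=\exp\big(\Delta(\re z-1)+\ii\lambda\im z\big)$.

\begin{lemma}[spine]\label{lem:spine}
Let $(\varepsilon_j)$ be the Markov chain on $\{\pm1\}$ with $\varepsilon_0=1$
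and $\E[\varepsilon_j|\varepsilon_{j-1}]=\gamma\varepsilon_{j-1}$, and let
$\Pi_k=\prod_{j=0}^k(R_j+\ii\varepsilon_jI_j)$. Then
\begin{equation}\label{eq:GY}
G_k:=\E[\tW_ke^{\ii uV}]=\E\Pi_k,\qquad
Y_k:=\E[W_ke^{\ii uV}]=\gamma^{-k}\E[\varepsilon_k\Pi_k].
\end{equation}
For $k\ge1$,
\begin{align}
Y_k&=R_kY_{k-1}+\ii\gamma^{-k}I_kG_{k-1},\label{eq:Yrec}\\
\big|\E[\Xi_ke^{\ii uV}]\big|&\le Cu|\omega_k|\,\kappa^k\prod_{j<k}|\phi_j|.
\label{eq:noise}
\end{align}
\end{lemma}

\begin{proof}
The children of a vertex, marked with their labels and decorated subtrees, form
a Poisson process. By the Mecke formula \citep[Thm.~4.1]{lp}, the expectation of
a sum over the points of such a process is computed by adding one independent
point to it. Apply this $k$ times. The expectation of a sum over $\{|v|=k\}$
becomes $\Delta^k$ times an expectation on the following tree: a path
$o=v_0,\dots,v_k=v$ with labels $\varepsilon_0,\dots,\varepsilon_k$, each $v_j$
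being the root of an independent ordinary tree. On it,
$V=\sum_{j\le k}\varepsilon_jV_j$, where the $V_j$ are distributed as $V^{(j)}$
and are independent of each other and of $(\varepsilon_j)$. This gives
\eqref{eq:GY}.

Expanding the last factor of $\Pi_k$ and using
$\E[\varepsilon_k\Pi_{k-1}]=\gamma\E[\varepsilon_{k-1}\Pi_{k-1}]$ gives
\eqref{eq:Yrec}. Finally, $V_k$ is $\omega_kZ_v$ plus an independent variable,
and
$|\E(Z_k-m_k)e^{\pm\ii u\omega_kZ_k}|\le u|\omega_k|\Var Z_k\le
Cu|\omega_k|\gamma^{2k}$. This gives \eqref{eq:noise}.
\end{proof}

\begin{lemma}[Fourier decay]\label{lem:decay}
Suppose that $K=0$, or that $K\ge1$ and $R_K\le1-\delta$. Then, with
$C=C(\delta,\Delta)$:
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em,itemsep=0.1em]
\item $\prod_{j\in\mathcal J}|\phi_j|\le\prod_{j\in\mathcal J}|F_j|\le
Cq^{|\mathcal J|}$ for every $\mathcal J\subseteq\{0,\dots,K-1\}$;
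\item $|\E[e^{\ii uV};\cS]|\le C\nu^K$;
\item $|\E[\Gamma_ke^{\ii uV};\cS]|\le C\nu^K\,\E|Z_k|$ for $0\le k\le K$,
whenever $\E|Z_k|<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $1-\delta>q$. Let $r_j=f^{\circ(K-j)}(1-\delta)$ for $j<K$, and
$r_K=1$. Since $|F_j|=f(R_{j+1})$, downward induction gives
$|\phi_j|\le|F_j|\le r_j$. Also $|F_j^\circ|\le f(q)=q\le r_j$. By convexity,
$f(r)-q\le(1-c)(r-q)$ on $[q,1-\delta]$. Thus $\prod_{j\le K}(r_j/q)\le C$, which
proves (i).

From $|e^z-e^{z'}|\le\max(|e^z|,|e^{z'}|)\,|z-z'|$ and \eqref{eq:rec} we get
$|F_j-F_j^\circ|\le\Delta r_j|F_{j+1}-F_{j+1}^\circ|$. Hence
$|F_j-F_j^\circ|\le C\nu^{K-j}$ for $j\le K$, and $j=0$ gives (ii).

For (iii), use the spine and condition on its labels and on the variables
$Z_{v_j}$. The rest of the tree contributes the factor $\prod_{j\le k}F_j$, or
$\prod_{j\le k}F_j^\circ$ when restricted to $\cS^c$, with the $j$-th factor
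conjugated if $\varepsilon_j=-1$. These products differ by at most
\[
\sum_{j\le k}|F_j-F_j^\circ|\prod_{n\le k,\,n\ne j}r_n\le Cq^k\nu^{K-k}.
\]
Multiply by $\Delta^k\E|Z_k|$.
\end{proof}

\paragraph{The level attached to a frequency.}
Let $p=\min(\gamma,1/\lambda)$. Thus $p=\gamma$ for $\kappa\le1$ and
$p=1/\lambda$ for $\kappa\ge1$. For a small constant $\eta>0$, put
\[
x_k=up^k,\qquad K=K(u)=\min\{k\ge0:x_k\le\eta\}.
\]
Summing over the values of $K$ shows that, for $n\ge1$,
\begin{equation}\label{eq:int}
\int_0^\infty u^{n-1}z^{K(u)}\dd u<\infty\qquad\text{if }0<z<p^n.
\end{equation}
If $\lambda\ge1$, then $p\ge1/\Delta$, and Lemma~\ref{lem:branching}(ii) gives
$\nu<p$ and $q<p^2$. Therefore
\begin{equation}\label{eq:int2}
\int_0^\infty\nu^{K(u)}\dd u<\infty,\qquad
\int_0^\infty(1+u)\,q^{K(u)}\dd u<\infty\qquad(\lambda\ge1).
\end{equation}

\begin{lemma}[low frequencies]\label{lem:low}
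Suppose $\|V^{(k)}\|_2\le C_0p^k$ for all $k\ge1$, and put
$e_k=p^{-k}\E V^{(k)}$. Then for $k\ge1$,
\[
|I_k|\le C_0x_k,\qquad|I_k-e_kx_k|\le\tfrac12C_0^2x_k^2,\qquad
0\le1-R_k\le\tfrac12C_0^2x_k^2.
\]
If $e_k\ge c_0>0$ and $x_k\le c_0/C_0^2$, then $R_k\le1-c_0^2x_k^2/8$. So for
$\eta\le c_0/C_0^2$, Lemma~\ref{lem:decay} applies at $K=K(u)$, with
$\delta=(c_0p\eta)^2/8$, whenever $K=0$ or $e_K\ge c_0$.
\end{lemma}

\begin{proof}
Use $|\sin y|\le|y|$, $|\sin y-y|\le y^2/2$ and $1-\cos y\le y^2/2$. Under the
further hypotheses $I_k\ge c_0x_k/2$, and $R_k\le(1-I_k^2)^{1/2}$. Finally,
$x_K>p\eta$ if $K\ge1$.
\end{proof}

We will also use the following fact. If the Fourier transform $\hat g$ of a
finite measure satisfies $\int_0^\infty u|\hat g(u)|\dd u<\infty$, then the
measure has a $C^1$ density $g$, and
\begin{equation}\label{eq:slope}
g'(0)=\frac1\pi\int_0^\infty u\,\im\hat g(u)\dd u.
\end{equation}

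\subsection{Proof of Theorem~\ref{thm:below}}

Take $V=V_s=T_\ell+s(T_\infty-T_\ell)$, so that $\omega_k=1$ for $k\le\ell$ and
$\omega_k=s$ for $k>\ell$. Let $\hat g(u)=\E[\tW e^{\ii uT_\infty}]$ and
$c_*=2\vartheta/(1-\kappa)$. By Lemma~\ref{lem:branching}(iii),
$\|V^{(k)}\|_2\le C\gamma^k$ for $k\ge1$. Moreover
$e_k=\gamma^{-k}\sum_{j\ge k}\omega_jm_j\lambda^{j-k}$, so
\begin{equation}\label{eq:ek}
e_k\ge2\vartheta\quad(1\le k\le\ell),\qquad
e_k\to c_*\quad\text{as }\min(k,\ell-k)\to\infty.
\end{equation}

\emph{Step 1: integrable bounds.} Let $\mathcal A=\{S_{\ell+1}>0\}$ and
$Q=\max_{j\le\ell}\prod_{n\le\ell,\,n\ne j}|\phi_n|$. We claim that there are a
cutoff $L\ge\eta\kappa^{-\ell}$ and functions $H_1,H_2$, independent of $\ell$
and $s$, such that
\begin{equation}\label{eq:H}
|\E[e^{\ii uV_s};\mathcal A]|\le H_1(u),\quad Q\le H_2(u)\quad(u\le L),\qquad
\int_0^\infty\big(H_1+(1+u)H_2\big)\dd u<\infty.
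\end{equation}

If $\lambda\ge1$, take $L=\eta\gamma^{-\ell}$; note that $\gamma\le\kappa$. Then
$K\le\ell$ for $u\le L$. By Lemmas~\ref{lem:low}, \ref{lem:decay}
and~\ref{lem:branching}(i) and by \eqref{eq:int2}, we may take $H_1=C\nu^K$ and
$H_2=Cq^K$.

Otherwise $t$ has a density on $(-1,1)$. Write $Z_n=\gamma^n\Theta_n(t)$, where
$1/\Theta_n'(t)=(1-\gamma^{2n}t^2)/2$. Approximate the density in $L^1$ by a
compactly supported $C^1$ function and integrate by parts. This gives
$\sup_{n\ge0}|\E e^{\ii x\Theta_n(t)}|\to0$ as $x\to\infty$. So for some
constant $n_0$,
\begin{equation}\label{eq:RL}
|\E e^{\ii uZ_n}|\le\gamma^6\qquad\text{for all }0\le n\le K(u)-n_0.
\end{equation}
On $\mathcal A$, each generation up to $\ell$ is nonempty. Conditioning on the
labelled tree gives
$|\E[e^{\ii uV_s};\mathcal A]|\le\prod_{n\le\ell}|\chi_n|$, and we also have
$|\phi_n|\le|\chi_n|$. Take $L=\eta\gamma^{-2\ell}$, so that $K\le2\ell$ for
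$u\le L$. At least $K/2-n_0$ of the factors satisfy \eqref{eq:RL}, so
$H_1=H_2=C\gamma^{3K}$ works by \eqref{eq:int}.

Taking $s=1$ in \eqref{eq:GY} and $\ell$ large gives $|\hat g(u)|\le H_2(u)$ for
every $u$. So $g$ is $C^1$ and \eqref{eq:slope} holds.

\emph{Step 2: interpolation.} Outside $\mathcal A$ we have $T_\ell=T_\infty$.
Hence $\partial_s\E[e^{\ii uV_s};\mathcal A]=\ii u\Psi$, where
\[
\Psi=\Psi_\ell(u,s)=\E[(T_\infty-T_\ell)e^{\ii uV_s}]
=\sum_{k>\ell}\big(m_k\lambda^kY_k+\E[\Xi_ke^{\ii uV_s}]\big).
\]
Apply Lemma~\ref{lem:inversion} at $s=0$ and $s=1$ and subtract:
\begin{equation}\label{eq:below-int}
\err(\infty)-\err(\ell)=-\frac1\pi\int_0^L\!\!\int_0^1\re\Psi\dd s\dd u+O(\kappa^\ell).
\end{equation}
Solving \eqref{eq:Yrec} gives
\begin{equation}\label{eq:Ysolved}
Y_k=\phi_0\prod_{n=1}^kR_n+\sum_{j=1}^k\ii\gamma^{-j}I_j\,G_{j-1}\prod_{n=j+1}^kR_n.
\end{equation}
We have $\gamma^{-j}|I_j|\le Cu$ and $|G_{j-1}|\le\prod_{n<j}|\phi_n|$. So
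$|Y_k|\le C(1+ku)Q$ for $k>\ell$. By \eqref{eq:noise}, the terms containing
$\Xi_k$ sum to $O(u\kappa^\ell Q)$. Thus, for $\ell\ge1$ and $u\le L$,
\begin{equation}\label{eq:below-dom}
|\Psi|\le C\ell\kappa^\ell(1+u)H_2(u).
\end{equation}

\emph{Step 3: the limit.} Fix $u$ and $s$, and let $\min(j,\ell-j)\to\infty$.
Then $\gamma^{-j}I_j\to c_*u$, by Lemma~\ref{lem:low} and \eqref{eq:ek}. Next,
$G_{j-1}\to\hat g(u)$, because $\tW_{j-1}\to\tW$ in $L^1$ and $V_s\to T_\infty$
in probability. Finally, $\prod_{n=j+1}^kR_n\to1$ uniformly in $k$. All terms of
the sum in \eqref{eq:Ysolved} are bounded by $Cu$. It follows that
$Y_{\ell+n}/\ell\to\ii c_*u\hat g(u)$ for each fixed $n\ge1$. Since
$m_k\lambda^k\sim2\vartheta\kappa^k$, summing over $n$ by dominated convergence
gives
\[
\frac\Psi{\ell\kappa^{\ell+1}}\longrightarrow\ii c_*^2\,u\,\hat g(u).
\]
By \eqref{eq:below-dom} we may pass to the limit in \eqref{eq:below-int}. With
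\eqref{eq:slope}, this shows that
$(\err(\infty)-\err(\ell))/(\ell\kappa^{\ell+1})\to c_*^2g'(0)$. \qed

\subsection{Proof of Theorem~\ref{thm:critical}}

The following lemma treats two settings at once. The second is used for
Theorem~\ref{thm:sharp}.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em,itemsep=0.1em]
\item $\kappa=1$, $\ell<\infty$ and $N=\ell$. Put $b_k=1-k/\ell$ and
$v_k=b_k^3/3$.
\item $\kappa<1$, $\ell=\infty$ and $N=1/(1-\kappa)$. Put $b_k=v_k=1$.
\end{enumerate}
In both, $V=\omega T_\ell$ with $\omega=1/(2\vartheta N^{3/2})$, and
$x_k=u\gamma^k$.

\begin{lemma}[critical scaling]\label{lem:critical}
Let Assumption~\ref{ass:kl} hold. With constants depending only on $\gamma$ and
the feature law, for all $0\le k\le\ell$,
\begin{equation}\label{eq:Ibound}
|I_k|\le C\omega x_k\sum_{j=k}^\ell\kappa^{j-k}\prod_{n=k}^{j-1}|F_n|
\le Cx_kN^{-1/2}.
\end{equation}
If $1\le k\le\ell$ and $x_k\le1$, then
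\begin{equation}\label{eq:critexp}
I_k=\frac{x_k}{\sqrt N}\big(b_k+O(x_k^2+N^{-1})\big),\qquad
1-R_k=\frac{x_k^2}2\big(v_k+O(x_k^2+N^{-1})\big).
\end{equation}
\end{lemma}

\begin{proof}
For $k\ge1$, Lemma~\ref{lem:branching}(iii) gives
$\|V^{(k)}\|_2\le C\omega\gamma^k\sum_{n\le\ell}\kappa^{n/2}\sqrt{n+1}\le C\gamma^k$.
Hence $|I_k|\le Cx_k$ and $1-R_k\le Cx_k^2$. In setting (b), these bounds make
the remainders of the iterations below tend to zero. In setting (a), the
iterations stop at $\phi_{\ell+1}=1$.

By \eqref{eq:rec},
\begin{equation}\label{eq:RI}
\begin{aligned}
I_k&=e^{\Delta(R_{k+1}-1)}\big[\im\chi_k\cos(\lambda I_{k+1})
+\re\chi_k\sin(\lambda I_{k+1})\big],\\
R_k&=e^{\Delta(R_{k+1}-1)}\big[\re\chi_k\cos(\lambda I_{k+1})
-\im\chi_k\sin(\lambda I_{k+1})\big].
\end{aligned}
\end{equation}
So $|I_k|\le C\omega x_k+\lambda|F_k||I_{k+1}|$ for $k\ge0$. Iterating, and using
$\lambda\gamma=\kappa$, gives \eqref{eq:Ibound}.

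Now let $1\le k\le\ell$ and $x_k\le1$. Then
$\im\chi_k=u\omega m_k+O(\omega^3x_k^3)$ and $\re\chi_k=1+O(\omega^2x_k^2)$.
Inserting these and the bounds just obtained into \eqref{eq:RI} gives
\begin{align*}
I_k&=u\omega m_k+\lambda I_{k+1}+O(x_k^3N^{-1/2}),\\
1-R_k&=\Delta(1-R_{k+1})+\tfrac12\lambda^2I_{k+1}^2+O(x_k^4+x_k^2N^{-2}).
\end{align*}
We have $\sum_{j=k}^\ell m_j\lambda^{j-k}=2\vartheta\gamma^k(Nb_k+O(1))$ and
$\lambda\gamma^3\le\gamma^2$. So iterating the first line gives the expansion of
$I_k$. Insert it in the second line and iterate, using
$\Delta\gamma^4\le\gamma^2$ and $\sum_{j=k}^\ell\kappa^{j-k}\le N$:
\[
1-R_k=\frac{x_k^2}2\Big(\frac1N\sum_{k\le j<\ell}\kappa^{j-k+2}\,b_{j+1}^2
+O(x_k^2+N^{-1})\Big).
\]
In both settings the normalized sum is $v_k+O(N^{-1})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
\emph{Step 1: inversion.} Work in setting (a), with $L=\ell^{3/4}$. For $u\le L$
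we have $K=O(\log\ell)$. If $\eta$ is small and $\ell$ is large,
\eqref{eq:critexp} gives $R_K\le1-\delta$ whenever $K\ge1$, so
Lemma~\ref{lem:decay} applies. By Lemma~\ref{lem:branching}(i),
$|\im\phi_0^\circ|\le u\omega\,\E[|T_\ell|;\cS^c]\le Cu\ell^{-3/2}$.
Lemma~\ref{lem:inversion} with $\mathcal A=\cS$ and \eqref{eq:int2} now give
\begin{equation}\label{eq:crit-int}
\frac{1-q}2+\efin-\err(\ell)=\frac1\pi\int_0^L\frac{I_0}u\dd u+O(\ell^{-3/4}).
\end{equation}
By \eqref{eq:Ibound} and Lemma~\ref{lem:decay}(i), for $u\le L$,
\[
\frac{\sqrt\ell\,|I_0|}u\le\frac C\ell\sum_{j=0}^\ell q^{\min(j,K)}
\le C(\ell^{-1}+q^K)\le C\big(\min(1,u^{-4/3})+q^K\big).
\]
The right side is integrable on $(0,\infty)$.

\emph{Step 2: the limit.} Fix $u$, and fix $k\ge1$ with $x_k\le1$. In this step
$O_{u,k}$ denotes constants that may depend on both. Removing the generations
before $k$ changes $V$ by $O_{u,k}(\ell^{-3/2})$ in $L^1$. So
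$\phi_0=\E[\phi_k^{\alpha_k}\bar\phi_k^{\,\beta_k}]+O_{u,k}(\ell^{-3/2})$.
Taylor's formula in $I_k$, along a segment inside the unit disc, gives
\[
\big|\im(\phi_k^{\alpha_k}\bar\phi_k^{\,\beta_k})-D_kR_k^{S_k-1}I_k\big|\le S_k^2I_k^2.
\]
Since $\E[D_k|S_k]=\gamma^kS_k$, we obtain
$I_0=\lambda^kI_k\,\E[\tW_kR_k^{S_k-1}]+O_{u,k}(\ell^{-1})$. By
\eqref{eq:critexp} and $\kappa=1$, as $\ell\to\infty$,
\[
\sqrt\ell\,\lambda^kI_k=u\big(1+O(x_k^2)+o(1)\big),\qquad
\Delta^k(1-R_k)=\frac{u^2}6\big(1+O(x_k^2)+o(1)\big).
\]
Let $\ell\to\infty$ and then $k\to\infty$. Since $\tW_k\to\tW$ in $L^1$, we get
$\sqrt\ell\,I_0/u\to\E[\tW e^{-u^2\tW/6}]$. By dominated convergence,
$\sqrt\ell$ times \eqref{eq:crit-int} tends to
\[
\frac1\pi\int_0^\infty\E\big[\tW e^{-u^2\tW/6}\big]\dd u
=\sqrt{\frac3{2\pi}}\;\E\big[\tW^{1/2}\big].\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

Let $w(u)=\E e^{\ii uW}$ and $\hat g(u)=\E[\tW e^{\ii uW}]$. For $V=W$ we have
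$e_k=1$ for all $k$, so Lemmas~\ref{lem:low} and~\ref{lem:decay} apply at every
frequency. Together with \eqref{eq:GY} they give
$|\E[e^{\ii uW};\cS]|\le C\nu^K$ and $|\hat g(u)|\le Cq^K$. By \eqref{eq:int2},
$W$ has a density on $\cS$, and $g$ is $C^1$. Since $W=0$ on $\cS^c$, we have
$\Prob(W\le0,\cS)=\Prob(W<0)$.

\begin{lemma}[reflection]\label{lem:positive}
$g'(0)>0$.
\end{lemma}

\begin{proof}
Start the process from $\alpha$ roots of label $+1$ and $\beta$ roots of label
$-1$. The measure $\E[\tW;W\in\cdot\,]$ for this forest has Fourier transform
\[
\hat g_{\alpha,\beta}=\alpha\,\hat g\,w^{\alpha-1}\bar w^{\beta}
+\beta\,\bar{\hat g}\,w^{\alpha}\bar w^{\beta-1}.
\]
So it has a $C^1$ density $g_{\alpha,\beta}$, with
$g_{\beta,\alpha}'(0)=-g_{\alpha,\beta}'(0)$ and
$|g_{\alpha,\beta}'(0)|\le C(\alpha+\beta)$.

Let $P_k$ be the $k$-step kernel of the Markov chain $(\alpha_k,\beta_k)$. Let
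$\mathcal H=\{(\alpha,\beta):\alpha>\beta\}$, and let $*$ swap the two
coordinates. For $x,y\in\mathcal H$ put $\bar P_k(x,y)=P_k(x,y)-P_k(x,y^*)$. From
$x=(\alpha,\beta)\in\mathcal H$, the next state is a pair of independent Poisson
variables with means $(a\alpha+b\beta)/2>(b\alpha+a\beta)/2>0$. Therefore
$\bar P_1(x,y)>0$. The chain commutes with $*$, so
\[
\bar P_{k+1}(x,z)=\sum_{y\in\mathcal H}\bar P_k(x,y)\bar P_1(y,z),
\]
and every $\bar P_k$ is positive. Hence $\E_x[\tW_k\varphi(W_k)]\ge0$ for every
bounded continuous odd $\varphi$ that is nonnegative on $[0,\infty)$. Letting
$k\to\infty$ gives $g_x(r)\ge g_x(-r)$ for $r>0$. Thus $g_x'(0)\ge0$ for all
$x\in\mathcal H$.

Conditioning on the first generation gives
$\hat g(u)=\Delta^{-1}\E\,\hat g_{\alpha_1,\beta_1}(u/\lambda)$. By
\eqref{eq:slope},
\[
g'(0)=\kappa\sum_{x\in\mathcal H}\bar P_1\big((1,0),x\big)\,g_x'(0).
\]
It remains to find one $x\in\mathcal H$ with $g_x'(0)>0$. Take $x=(n^2+n,n^2)$
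and write
\[
g_x'(0)=\frac1\pi\int_0^\infty u\,n^{-2}\im\hat g_x(u/n)\dd u.
\]
Since $\E W=1$ and $\Var W=1/(\kappa-1)$, we have
$n^{-2}\hat g_x(u/n)\to2e^{\ii u-u^2/(\kappa-1)}$. For some $\epsilon>0$,
$|w(u)|\le e^{-cu^2}$ on $[0,\epsilon]$, which gives domination on
$u\le\epsilon n$. The law of $W$ has an absolutely continuous part, so
$|w|\le1-\delta$ on $[\epsilon,\infty)$. The range $u>\epsilon n$ therefore
contributes at most $Cn^2(1-\delta)^{2n^2}\int_0^\infty u|\hat g|\dd u\to0$.
Hence
\[
g_x'(0)\to\frac2\pi\int_0^\infty u\sin u\;e^{-u^2/(\kappa-1)}\dd u
=\frac{(\kappa-1)^{3/2}}{2\sqrt\pi}\,e^{-(\kappa-1)/4}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
\emph{Step 1: interpolation.} Let $\mu_n=\sum_{k=1}^nm_k\lambda^k$, so that
$\mu_\ell\sim2\vartheta\kappa^{\ell+1}/(\kappa-1)$. Take
$V=V_s=(1-s)W+sT_\ell/\mu_\ell$. We have
\[
T_\ell-\mu_\ell W=\Gamma_0+\sum_{k=1}^\ell\big(\Xi_k+m_k\lambda^k(W_k-W)\big),
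\]
and the $k$-th summand has $L^2$ norm $O(\kappa^{k/2})$. So $V_s\to W$ in $L^1$.

Lemma~\ref{lem:branching}(iii) gives $\|V^{(k)}\|_2\le C\lambda^{-k}$ for
$k\ge1$. For $1\le k\le\ell$ we have
$e_k=1-s\mu_{k-1}/\mu_\ell=1-O(\kappa^{k-\ell})$. Take $L=\kappa^\ell$. Since
$\kappa<\lambda$, we have $\ell-K\to\infty$ uniformly in $u\le L$. So for large
$\ell$, Lemmas~\ref{lem:low} and~\ref{lem:decay} apply for all $u\le L$, with
$c_0=1/2$. Put
\[
\Psi=\Psi_\ell(u,s)=\E[(T_\ell-\mu_\ell W)e^{\ii uV_s};\cS],
\]
so that $\partial_s\E[e^{\ii uV_s};\cS]=\ii u\Psi/\mu_\ell$. Apply
Lemma~\ref{lem:inversion} on $\cS$ at $s=0$ and $s=1$. Finite trees contribute
$\efin+O(\nu^\ell)$ to the error, and $\nu<1/\Delta<1/\kappa$. Therefore
\begin{equation}\label{eq:above-int}
\Prob(W<0)+\efin-\err(\ell)
=\frac1{\pi\mu_\ell}\int_0^L\!\!\int_0^1\re\Psi\dd s\dd u+O(\kappa^{-\ell}).
\end{equation}

\emph{Step 2: domination.} Let $u\le L$, and recall that $u\le\eta\lambda^K$. By
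\eqref{eq:GY} and Lemma~\ref{lem:decay}(i), $|Y_K|\le C\gamma^{-K}q^K$, and
$|G_j|\le Cq^K$ for $j\ge K$. Also $\gamma^{-j}|I_j|\le Cu\kappa^{-j}$ for
$j\ge1$. So \eqref{eq:Yrec} gives $|Y_j|\le C\gamma^{-K}q^K$ for all $j\ge K$.
Using \eqref{eq:Yrec} again, with $\lambda^2=\kappa\Delta$,
\begin{equation}\label{eq:dY}
|Y_j-Y_{j-1}|\le Cq^K\big(u^2\lambda^{-2j}\gamma^{-K}+u\kappa^{-j}\big)
\le Cuq^K\kappa^{-j}\le C\nu^K\kappa^{-j}\qquad(j>K).
\end{equation}
Let $Y_\infty=\lim Y_j=\E[We^{\ii uV_s};\cS]$. Then
\begin{align*}
\Psi={}&\sum_{k=K+1}^\ell m_k\lambda^k(Y_k-Y_\infty)
+\sum_{k=0}^K\E[\Gamma_ke^{\ii uV_s};\cS]-\mu_KY_\infty\\
&+\sum_{k=K+1}^\ell\E[\Xi_ke^{\ii uV_s}]
-\sum_{k=K+1}^\ell\E[\Gamma_ke^{\ii uV_s};\cS^c].
\end{align*}
Each of the last four terms is $O(\nu^K)$. For the first of them, use
Lemma~\ref{lem:decay}(iii) and $\sum_{k\ge0}\E|Z_k|<\infty$. For the second,
$|\mu_KY_\infty|\le C(\kappa q/\gamma)^K\le C\nu^K$. The third is $O(uq^K)$, by
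\eqref{eq:noise} and $\omega_k\le C\kappa^{-\ell}$. For the fourth, use
Lemma~\ref{lem:branching}(i). With \eqref{eq:dY}, this gives
\begin{equation}\label{eq:above-dom}
\Psi=-\sum_{k=K+1}^\ell m_k\lambda^k(Y_\infty-Y_k)+O(\nu^K),\qquad
|\Psi|\le C\ell\nu^K.
\end{equation}

\emph{Step 3: the limit.} Fix $u$ and $s$. As $\min(j,\ell-j)\to\infty$, we have
$\lambda^jI_j\to u$, $G_{j-1}\to\hat g(u)$ and $\kappa^j(1-R_j)\to0$. By
\eqref{eq:Yrec}, $\kappa^j(Y_j-Y_{j-1})\to\ii u\hat g(u)$. Summing over $j>k$,
with the domination \eqref{eq:dY}, gives
\[
\kappa^k(Y_\infty-Y_k)\to\frac{\ii u\hat g(u)}{\kappa-1}
\qquad\text{as }\min(k,\ell-k)\to\infty.
\]
The summands in \eqref{eq:above-dom} are bounded, so
$\Psi/\ell\to-\frac{2\vartheta}{\kappa-1}\,\ii u\hat g(u)$. By
\eqref{eq:above-dom} and \eqref{eq:int2}, we may pass to the limit in
\eqref{eq:above-int}. By \eqref{eq:slope}, its right side is
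\[
\frac\ell{\mu_\ell}\Big(\frac{2\vartheta}{\kappa-1}\,g'(0)+o(1)\Big)
=\big(g'(0)+o(1)\big)\,\ell\kappa^{-\ell-1}.
\]
Lemma~\ref{lem:positive} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:floor}}

The numbers $\Lambda_n$ satisfy $\Lambda_1=\kappa\vartheta_*$ and
$\Lambda_{n+1}=\kappa\Lambda_n/(1+\Lambda_n)$, so
$\Lambda_n\le\vartheta_*\kappa^n$. By Lemma~\ref{lem:messages},
\begin{equation}\label{eq:star}
c_k\vartheta_*\le2\vartheta\gamma^k\le m_k\qquad(k\ge1).
\end{equation}
Fix $\xi\ge0$. Call $(A,B)$ the \emph{pair} of a random variable $U$ if
$\E e^{\pm\xi U}=e^{A\pm B}$. Then $\E\cosh\xi U=e^A\cosh B$ and
$\E\sinh\xi U=e^A\sinh B$, and pairs add under independent sums.

\emph{Step 1: one message.} For $k\ge1$, let $\mathsf c(\xi)=\E\cosh\xi Z_k$ and
$\mathsf s(\xi)=\E\sinh\xi Z_k=\E[t\sinh\xi Z_k]\ge0$. Then
\[
\mathsf c'=\E[Z_k\sinh\xi Z_k]\le c_k\mathsf s,\qquad
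\mathsf s'=\E[tZ_k\cosh\xi Z_k]\ge m_k\mathsf c.
\]
The second bound is Chebyshev's association inequality, since $tZ_k$ and
$\cosh\xi Z_k$ both increase with $|t|$. Thus
$(\mathsf c^2)'\le(c_k/m_k)(\mathsf s^2)'$. Let $(A',B')$ be the pair of $Z_k$.
Then $B'\ge0$, and the convexity of $\log\mathsf c$ gives
$A'\le\log\mathsf c\le\xi\mathsf c'/\mathsf c\le\xi c_k\tanh B'$. With
\eqref{eq:star} we obtain
\begin{equation}\label{eq:one}
\mathsf c^2-1\le\mathsf s^2/\vartheta_*,\qquad A'\le\xi c_kB'.
\end{equation}

\emph{Step 2: an invariant of the recursion.} Take $V=T_\ell$. For
$0\le k<\ell$, let $(A_k,B_k)$ be the pair of $V^{(k)}$ with its root term
removed. This is a compound Poisson variable, so
\[
A_k=\Delta\big(\E\cosh\xi V^{(k+1)}-1\big),\qquad
B_k=\lambda\,\E\sinh\xi V^{(k+1)}.
\]
By induction these are finite and continuous in $\xi$. We claim that, with
$n=\ell-k$,
\begin{equation}\label{eq:invariant}
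A_k\le\frac{B_k^2}{2\Lambda_n},\qquad B_k\ge2\xi\vartheta\gamma^k\kappa^n.
\end{equation}
For $n=1$, apply \eqref{eq:one} to $V^{(\ell)}=Z_\ell$. This gives
$A_{\ell-1}\le\frac\Delta2(\mathsf c^2-1)\le B_{\ell-1}^2/(2\kappa\vartheta_*)$.
Also $B_{\ell-1}\ge\lambda\xi m_\ell\ge2\xi\vartheta\gamma^{\ell-1}\kappa$.

Suppose \eqref{eq:invariant} holds for some $k\ge1$. By \eqref{eq:star},
$\xi c_k\Lambda_n\le2\xi\vartheta\gamma^k\kappa^n\le B_k$, so \eqref{eq:one}
gives $A'\le B'B_k/\Lambda_n$. The pair $(A,B)=(A_k+A',B_k+B')$ of $V^{(k)}$
therefore satisfies $A\le B^2/(2\Lambda_n)$. Hence
\[
\frac{2A_{k-1}}\Delta\le e^{2A}\cosh^2B-1\le e^{2A}(\sinh^2B+2A)
\le\Big(1+\frac1{\Lambda_n}\Big)e^{2A}\sinh^2B
=\Big(1+\frac1{\Lambda_n}\Big)\frac{B_{k-1}^2}{\lambda^2}.
\]
This is the first bound of \eqref{eq:invariant} at level $k-1$. The second
follows from $B_{k-1}=\lambda e^A\sinh B\ge\lambda B_k$, where $A\ge0$ by
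Cauchy--Schwarz.

\emph{Step 3: the root.} At $\xi=0$ we have $B_0=0$, and at $\xi=\frac12$ we have
$B_0\ge\vartheta\kappa^\ell\ge\Lambda_\ell$. Choose $\xi\in(0,\frac12]$ with
$B_0=\Lambda_\ell$. By Jensen's inequality,
$\E_+\psi^{-\xi}\le(\E_+\psi^{-1})^\xi=1$. Therefore
\[
\err(\ell)\le\E e^{-\xi T_\ell}\le e^{A_0-B_0}\le e^{-\Lambda_\ell/2}.
\]

\emph{Step 4: large degree.} Fix $\kappa>1$ and let $\Delta\to\infty$, so that
$\lambda=\sqrt{\kappa\Delta}\to\infty$. The variable $W_{k+1}$ is compound
Poisson, with mean $1$ and variance at most $1/(\kappa-1)$. Its third and fourth
cumulants are $\lambda^{-2}\E W_k^3$ and $\kappa^{-1}\lambda^{-2}\E W_k^4$. Hence
$\E W_{k+1}^4\le C(\kappa)+5\lambda^{-2}\E W_k^4$, and $\E W^4$ stays bounded. By
\eqref{eq:rec} and $\E W^2=\kappa/(\kappa-1)$, for fixed $u$,
\[
w(u)=F\big(w(u/\lambda)\big)
=\exp\Big(\ii u-\frac{u^2}{2(\kappa-1)}+O(\Delta\lambda^{-3})\Big).
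\]
So $W$ converges in law to $\mathcal N(1,1/(\kappa-1))$. Since $\efin\le q\to0$,
Theorem~\ref{thm:above} gives $\err(\infty)\to\Phi(-\sqrt{\kappa-1})$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
Parts 1 and 2 follow by inverting the asymptotics of
$d_\ell=\err(\infty)-\err(\ell)$. In part 3, $d_\ell$ is eventually positive and
tends to zero, so it attains a positive maximum. If $\kappa\ne1$, then
$d_{\ell+1}/d_\ell\to\min(\kappa,1/\kappa)<1$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\paragraph{Design implications.}
At and above the threshold, the pairwise rule should be stopped at a finite
depth. For $\kappa>1$, Theorem~\ref{thm:floor} gives
$\err(\ell)\le e^{-(\kappa-1)/4}$ as soon as
$\vartheta_*\kappa^\ell\ge\kappa-1$, and Theorem~\ref{thm:above} shows that all
sufficiently late layers increase the error. Excess depth is especially costly
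at $\kappa=1$, where the rule eventually loses all accuracy on infinite trees.

\paragraph{Sharpness, and what is missing.}
Below the threshold we determine the sign of $g'(0)$ only near $\kappa=1$, and
we do not exclude isolated degrees at which it vanishes. At such a degree we
prove only the bound $o(\ell\kappa^\ell)$. Features whose log-likelihood ratio
has no density are not covered when $\gamma\Delta<1$. The $o(1)$ terms in our
asymptotics are not explicit, so they do not locate the optimal depth.

\paragraph{Extensions.}
The Poisson law enters through the spine, the inequality $q\Delta^2<1$ and the
reflection argument. For offspring laws under which thin trees are more likely,
the limiting densities may be less smooth at $0$ and the rates may change. It
would also be natural to describe the window $|\kappa-1|\asymp1/\ell$ that joins
the three regimes.

\appendix

\section{Complements below the threshold: proof of Theorem~\ref{thm:sharp}}

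We prove positivity near the threshold and then analyticity. The statement
about zeros follows, because $J$ is an interval.

\subsection{Positivity near the threshold}

Use setting (b) of Lemma~\ref{lem:critical}, with $\gamma$ fixed and
$\Delta\uparrow\gamma^{-2}$, so that $N\to\infty$. In this subsection constants
do not depend on $\Delta$. Put $G(u)=\E[\tW e^{\ii uV}]=\lim_k\E\Pi_k$. Since $V$
is a positive multiple of $T_\infty$, it suffices by \eqref{eq:slope} to show
that $\int_0^\infty u\im G(u)\dd u>0$ for large $N$.

\emph{Step 1: domination.} For small $\eta$ and large $N$, \eqref{eq:critexp}
gives $R_K\le1-\delta$ whenever $K\ge1$. Let $q_0$ be the extinction probability
at mean degree $\gamma^{-3/2}$. By Lemma~\ref{lem:branching}(ii), $q_0<\gamma^3$.
On $[0,1]$ the function $f$ decreases as $\Delta$ increases. So for all
$\Delta\ge\gamma^{-3/2}$, the proof of Lemma~\ref{lem:decay}(i) gives that bound
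with $q_0$ in place of $q$ and with a single constant.

For complex numbers $z_j$ we have
$|\im\prod_jz_j|\le\sum_k|\im z_k|\prod_{j\ne k}|z_j|$. Apply this to $\Pi_k$ and
use \eqref{eq:Ibound}:
\[
\sqrt N\,u\,|\im G(u)|\le Cu^2q_0^{K(u)}.
\]
The right side is integrable by \eqref{eq:int}.

\emph{Step 2: a pointwise lower bound.} Fix $u$; constants may now depend on
it. By \eqref{eq:critexp}, there is $k_0$ such that for large $N$ and all
$k\ge k_0$,
\[
c\gamma^kN^{-1/2}\le\arg\phi_k\le C\gamma^kN^{-1/2},\qquad
|\phi_k|\ge1-C\gamma^{2k}\ge\tfrac12.
\]
For $k<k_0$ we have $\chi_k=1+O(N^{-3/2})$. So \eqref{eq:rec} gives
$|\phi_k|\ge\frac12e^{-2\Delta}$ and $\arg\phi_k=\lambda I_{k+1}+O(N^{-3/2})$. By
downward induction the bounds on $\arg\phi_k$ extend to all $k\ge0$, and
$\prod_k|\phi_k|\ge c$. Since $\E\varepsilon_k=\gamma^k$,
\begin{align*}
\im G(u)&=\prod_k|\phi_k|\cdot\E\sin\Big(\sum_k\varepsilon_k\arg\phi_k\Big)\\
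&=\prod_k|\phi_k|\cdot\Big(\sum_k\gamma^k\arg\phi_k+O(N^{-3/2})\Big)\ge cN^{-1/2}
\end{align*}
for large $N$. Fatou's lemma, with the domination of Step 1, now gives
\[
\liminf_{N\to\infty}\sqrt N\int_0^\infty u\im G(u)\dd u>0.
\]

\subsection{Analyticity in the degree}

Fix $\Delta_0\in J$ and $\Delta_1\in(\Delta_0,\gamma^{-2})$, and let
$\kappa_1=\gamma^2\Delta_1<1$. Take $V=T_\ell$ and keep $u$ real. The recursion
\eqref{eq:RI}, with $\lambda=\gamma\Delta$ and $(R_{\ell+1},I_{\ell+1})=(1,0)$,
defines $R_k$ and $I_k$ as entire functions of $\Delta$. So
$\phi_k^\pm=R_k\pm\ii I_k$ and $G_\ell=\E\Pi_\ell$ are entire. For real
$\Delta\in(1,\gamma^{-2})$ we have
$G_\ell=\E[\tW_\ell e^{\ii uT_\ell}]\to\hat g(u)$. We will bound $G_\ell$, for
$\ell>K(u)$, on a complex disc around $\Delta_0$ that does not depend on $u$ or
$\ell$.

\emph{Step 1: deep levels.} Choose $C_0$ with $|Z_k|\le C_0\gamma^k$ for $k\ge1$.
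We claim that for suitable $C_1,C_2,\eta$,
\begin{equation}\label{eq:complex}
|I_k|\le C_1x_k,\qquad|R_k-1|\le C_2x_k^2
\qquad(k\ge1,\ x_k\le\eta,\ |\Delta|\le\Delta_1).
\end{equation}
If this holds at level $k+1$, then \eqref{eq:RI} gives
\[
|I_k|\le(C_0+\kappa_1C_1)x_k+O(x_k^3),\qquad
|R_k-1|\le\big(\kappa_1C_2+\tfrac12(C_0+C_1)^2\big)x_k^2+O(x_k^4),
\]
with implied constants depending on $C_0,C_1,C_2$. Choose $C_1$ large, then
$C_2$ large, then $\eta$ small. This closes the induction. It follows that
$\prod_{k=K}^\ell\max_\pm|\phi_k^\pm|\le C$; when $K=0$, the root factor is
bounded directly from \eqref{eq:RI}.

\emph{Step 2: shallow levels.} Let $K\ge1$. In this step $f$ and $q$ are taken at
$\Delta_0$. Fix $q'\in(q,\Delta_0^{-2})$, and take $\eta$ small enough for
Lemma~\ref{lem:low}. At $\Delta=\Delta_0$, that lemma at level $K+1$ and
\eqref{eq:ek} give $|\phi_K^\pm|\le f(R_{K+1})\le1-2\delta$. We may assume
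$1-\delta>q'$. By \eqref{eq:complex} and Cauchy's estimate, there is
$\epsilon>0$, independent of $u$ and $\ell$, such that $|\phi_K^\pm|\le1-\delta$
for $|\Delta-\Delta_0|\le\epsilon$.

The numbers $R_{k+1}\pm\ii\gamma I_{k+1}$ are convex combinations of
$\phi_{k+1}^+$ and $\phi_{k+1}^-$. So if $|\phi_{k+1}^\pm|\le r\le1$, then
\[
|\phi_k^\pm|=|\chi_k|\,\big|e^{\Delta(R_{k+1}\pm\ii\gamma I_{k+1}-1)}\big|
\le|\chi_k|\,e^{2\epsilon}f(r).
\]
Shrink $\epsilon$ so that $\epsilon<\Delta_0-1$ and $e^{2\epsilon}f(r)\le r-c$ on
$[q',1-\delta]$. Then $|\phi_k^\pm|\le|\chi_k|$ for all $k<K$, and
$|\phi_k^\pm|\le q'|\chi_k|$ for all but a bounded number of these $k$.

\emph{Step 3: assemble.} On the disc, for all $u$ and all $\ell>K(u)$,
\[
|G_\ell|\le C\,(q')^{K}\prod_{k<K}|\chi_k|.
\]
This bound is integrable against $u\dd u$ by \eqref{eq:int}. Indeed, if
$\gamma\Delta_0\ge1$ then $q'<\gamma^2$, and otherwise \eqref{eq:RL} applies. By
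Vitali's theorem, $\hat g(u)$ extends holomorphically to the open disc, with the
same bound. Hence $\int_0^\infty u\,\hat g(u)\dd u$ is holomorphic there. For
real $\Delta$ its imaginary part is $\pi g'(0)$, which is therefore
real-analytic at $\Delta_0$. \qed

\end{document}
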